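# Near-Minimal Rank Aggregation Error from Comparisons and Choices, on Every Design of Bounded Load

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a rank aggregation rule is the expected Kendall-tau distance between its output and the true ranking. We show that the smallest possible error can be attained within a factor $1+\varepsilon$ in polynomial time, for a large class of noisy and incomplete votes. The true ranking is uniformly random, and each vote concerns a subset of the candidates. The vote may follow any known distribution that depends only on the best candidate in that subset, so both pairwise comparisons and noisy choices are included. The subsets may form any graph or hypergraph, sparse or dense. Our one quantitative assumption is a constant bound on each candidate's *load*, the total signal-to-noise ratio of the votes that involve it. The proof continues the random-to-top shuffle to complex time, and shows that each posterior probability is close to a low-degree function of the votes. For subsets of bounded size, it also gives an approximate posterior sampler that runs in subexponential time. Finally, we show that the low-degree approximation can fail if just one candidate is exempt from the load bound.

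**Keywords:** Social Choice Theory, Rank Aggregation, Bayes Risk

## 1. INTRODUCTION

In rank aggregation, votes are treated as imperfect evidence about an unknown true ranking. Each vote usually concerns only a few candidates, and the aggregator seldom chooses which. A league has a fixture list, reviewers see papers from their own area, and customers pick from the products that were shown to them. The resulting pattern of votes can have clusters, many short cycles, and very unequal noise levels.

The classical approach is to return a most likely ranking, which leads to Kemeny's rule [20]. De Weerdt, Gerding and Stein [8] argue that a rule should instead minimise the *error*, the expected Kendall-tau distance to the truth. They find that the distinction matters most when votes are very noisy and many are missing. They also show that evaluating the error is #P-hard, and they compute the optimal rule by brute force for up to six candidates. They leave the design of rules for this objective open.

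There are reasons to doubt that an efficient rule can match the optimum. Noisy votes conflict with one another, and in related inference problems the best efficient algorithms are believed to fall well short of the optimal estimator [9, 17]. The published guarantees for noisy sorting that we know of lose constant or logarithmic factors, and most assume that all pairs are equally likely to be compared [5, 14, 15, 16].

We consider votes whose distribution depends only on the best of the candidates involved, and we assume that the total signal per candidate, its *load*, is bounded by a constant. This is a regime of scarce information: even the optimal rule misorders a constant fraction of the pairs. The number of votes per candidate is not bounded, and nothing is assumed about their pattern. Our contributions are as follows.

(i) For every pair of candidates, the posterior probability that one precedes the other is within $O(k^{-c})$, in $L^2$, of a sum of terms that each use the votes among $k$ candidates. The constants depend only on the load.

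(ii) For every fixed load bound and $\varepsilon>0$, a polynomial-time rule has at most $1+\varepsilon$ times the error of the optimal rule for the same pattern of votes.

(iii) If votes also have bounded size, the whole posterior can be sampled in subexponential time with vanishing expected total variation error.

(iv) Statement (i) fails, for votes on three candidates, when a single candidate has unbounded load.

The main idea is that we can simulate the effect on the votes of moving a candidate to the top of the true ranking, without knowing that ranking. Doing this repeatedly gives a Markov chain on the votes. After a short time the chain has hardly changed the posterior probabilities, and after a long time only low-degree functions of the votes survive. We connect these two ends by analytic continuation.

Section 2 defines the model. Section 3 analyses the Markov chain and proves (i). Section 4 proves (ii) to (iv). Related work follows in Section 5, and open problems in Section 6.

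## 2. MODEL

Let $A=\{1,\dots,m\}$ be the set of candidates. The true ranking $\tau$ is uniformly random. We generate it from independent uniform *scores* $X_v\in[0,1]$, where lower is better.

A *design* is a family $\mathcal B$ of subsets $B\subseteq A$ with $|B|\ge2$. Each $B$ has a finite set of outcomes and, for each $v\in B$, a strictly positive distribution $W_B^v$ on these outcomes. Given the scores, the *votes* $Y_B$ are independent, and $Y_B$ has distribution $W_B^v$ when $v$ is the best member of $B$. Several reports on the same subset count as one vote. We write $D=(Y_B)_{B\in\mathcal B}$ for the data and $D_U=(Y_B)_{B\subseteq U}$ for the votes inside a set $U$. Algorithms receive $D$ and the design, with the distributions given as tables of rational numbers. The input length is $N\ge m$.

DEFINITION 1. *The* strength *of a vote and the* load *of a candidate are*
$$\chi_B=\max_{u,v\in B}\sum_y\frac{W_B^u(y)^2}{W_B^v(y)}-1,\qquad \mathrm{load}(v)=\sum_{B\ni v}(|B|-1)\chi_B .$$
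*The load of a design is the largest load of a candidate.*

EXAMPLE 1. *Take any graph on $A$. Each edge is missing with probability $q$, and is otherwise ordered correctly with probability $p>\frac12$. Then*
$$\chi_B=\frac{(1-q)(2p-1)^2}{p(1-p)} .$$
*If $p$ is bounded away from 1 and the maximum degree is $\Delta$, the load is $O(\Delta(1-q)(2p-1)^2)$. It is thus bounded for every graph, however dense, when $p-\frac12=O(\Delta^{-1/2})$ or $1-q=O(1/\Delta)$.*

This is Condorcet's noise model. It has the same likelihood as Mallows' model, and the two coincide for ballots on two candidates. Longer Mallows ballots are conditioned to be acyclic, and our model does not cover them.

EXAMPLE 2. *An agent is shown a set $B$ and names a favourite. The agent may confuse the best member with the others according to any positive confusion matrix, and may abstain with a probability that depends on which member is best. These parameters can differ from set to set.*

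Let $K$ be the Kendall-tau distance and let $g_{ab}=\Pr(a\succ_\tau b\mid D)$. As in [8], the error of a ranking $\pi$ given the data is
$$\text{KT-error}(\pi,D)=\mathbb E[K(\pi,\tau)\mid D]=\sum_{a\succ_\pi b}g_{ba}.\tag{1}$$
The error of a rule is the expectation of (1) at its output. The least error of any rule, efficient or not, is $\mathrm{OPT}=\mathbb E\min_\pi\text{KT-error}(\pi,D)$.

From now on the design has load at most $d$, unless stated otherwise. We put $\kappa_{uv}=\sum_{B\supseteq\{u,v\}}\chi_B$, so that $\sum_{u\ne v}\kappa_{uv}\le d$.

PROPOSITION 1. $\mathrm{OPT}\ge\frac14e^{-2d}\binom m2$.

PROOF. Fix $a\neq b$, and pair each ranking with the one in which $a$ and $b$ are exchanged. Let $\mu,\mu'$ be the distributions of $D$ under two paired rankings. They differ only in votes that contain $a$ or $b$, so $\sum\mu^2/\mu'\le e^{2d}$. Jensen's inequality gives $\sum\sqrt{\mu\mu'}\ge e^{-d}$. By Cauchy–Schwarz, $\sum\min(\mu,\mu')\ge\frac12e^{-2d}$. Every rule therefore misorders $a$ and $b$ with probability at least $\frac14e^{-2d}$. □

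## 3. APPROXIMATING THE POSTERIOR

For complex random variables we write $\langle h,f\rangle=\mathbb E[h\bar f]$ and $\|h\|^2=\langle h,h\rangle$.

DEFINITION 2. *A function of $D$ has* degree at most $k$ *if it is a sum of functions of $D_U$ with $|U|\le k$. The orthogonal projection onto these functions is $\Pi_k$.*

Our aim in this section is to show that $g_{ab}$ is close to $\Pi_kg_{ab}$. We first introduce the Markov chain, then extend it to complex time, and finally derive the approximation.

### 3.1 Moving Candidates to the Top

Let $D^v$ be obtained from $D$ by redrawing every vote with $B\ni v$ from $W_B^v$. This is how the votes would look if $v$ became the best candidate. On the finite-dimensional space of functions of $D$, define
$$T_vh=\mathbb E[h(D^v)\mid D],\qquad L=\sum_{v\in A}(I-T_v),\qquad P_s=e^{-sL}.$$
For $s\ge0$, the operator $P_s$ describes running the following chain for time $s$: each candidate is moved to the top at the times of its own Poisson process of rate one.

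The result can also be produced in one step. Put $t=e^{-s}$, and let $U$ contain each candidate independently with probability $t$. Set $X'_v=1-t+tX_v$ for $v\in U$, and draw $X'_v$ uniformly from $[0,1-t]$ otherwise. Keep the votes inside $U$, and redraw all other votes according to the scores $X'$. Call the new data $D'$.

LEMMA 1. *The pairs $(X',D')$ and $(X,D)$ have the same distribution. For every function $h$ of the data,*
$$P_sh=\mathbb E[h(D')\mid X,D]=\sum_{U\subseteq A}t^{|U|}(1-t)^{m-|U|}\,h_U,\tag{2}$$
*where $h_U$ is a function of $D_U$ that does not depend on $s$.*

PROOF. The new scores are independent and uniform. The order within $U$ is unchanged, so the retained votes have the correct conditional distribution given $X'$. So do the redrawn votes. This proves the first claim.

Given $U$, the candidates outside $U$ come first, in uniformly random order. Each vote with $B\not\subseteq U$ is redrawn according to the first member of $B$ in this order. Hence the conditional distribution of $D'$ depends only on $U$ and $D_U$. The chain has the same description if we let $U$ be the set of candidates never moved, and order the others by their most recent move. □

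In particular, $P_s$ preserves expectations. It follows that $\mathbb E[Lh]=0$, and that $\|P_sh\|\le\|h\|$ for $s\ge0$. We next show that running the chain briefly has little effect on posterior probabilities.

LEMMA 2. *Let $F$ be the indicator of an event $\{X_a<X_b\}$ or $\{X_a<x\}$, and let $g=\mathbb E[F\mid D]$. Then $\|g-P_sg\|\le2\sqrt s$ for all $s\ge0$.*

PROOF. In the first case, $F(X')\ne F(X)$ requires $a\notin U$ or $b\notin U$. In the second, it requires $a\notin U$ or $x-s\le X_a<x$. Either way the probability is at most $2s$. Since $P_sg$ is a function of $D$ and $0\le g\le1$, Lemma 1 gives
$$\langle P_sg,g\rangle=\langle P_sg,F\rangle=\mathbb E[g(D')F(X)]\ge\mathbb E[g(D')F(X')]-2s=\|g\|^2-2s .$$
Together with $\|P_sg\|\le\|g\|$, this yields $\|g-P_sg\|^2\le4s$. □

### 3.2 Complex Time

The chain is in general not reversible. The key lemma is that its antisymmetric part is controlled by its symmetric part, with a constant that depends only on the load. The reason is a cancellation: when $v$ overtakes $u$, the votes change in the opposite way to when $u$ overtakes $v$.

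LEMMA 3. *For every complex function $h$ of the data,*
$$|\operatorname{Im}\langle Lh,h\rangle|\le2e^d\operatorname{Re}\langle Lh,h\rangle .$$
*Consequently, $\|P_sh\|\le\|h\|$ for all complex $s$ with $2e^d|\operatorname{Im}s|\le\operatorname{Re}s$.*

PROOF. Put $\delta_v=\|h-T_vh\|$ and $\sigma_v^2=\mathbb E\operatorname{Var}(h(D^v)\mid D)$. Then $\mathbb E|h(D)-h(D^v)|^2=\delta_v^2+\sigma_v^2$. Summing over $v$ and using $\mathbb E[L|h|^2]=0$, we obtain
$$2\operatorname{Re}\langle Lh,h\rangle=\sum_v(\delta_v^2+\sigma_v^2).\tag{3}$$
We also have
$$\langle Lh,h\rangle=\sum_v\delta_v^2+R,\qquad R=\sum_v\langle h-T_vh,\,T_vh\rangle .$$
It thus suffices to show that $|R|\le e^d\sum_v(\delta_v^2+\sigma_v^2)$.

*Step 1: writing $R$ as a sum of jumps.* Represent each $Y_B$ as a function of the best member of $B$ and an independent random seed $\xi_B$. Let $E_v$ integrate out $X_v$ and all seeds $\xi_B$ with $B\ni v$. Let $\omega_v$ denote the remaining scores and seeds. The $E_v$ are commuting orthogonal projections. Since $T_vh$ is a function of $\omega_v$,
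$$E_vT_vh=T_vh,\qquad\|h-E_vh\|\le\delta_v.\tag{4}$$

For fixed $\omega_v$, the map $x\mapsto\mathbb E[h\mid\omega_v,X_v=x]$ is a step function. It equals $T_vh$ near $x=0$, and it jumps only at the other scores. Let $J_{vu}$ be its jump at $X_u$. Integrating over $x$ gives $E_vh-T_vh=\sum_{u\ne v}(1-X_u)J_{vu}$, and hence
$$R=\sum_v\sum_{u\ne v}\langle(1-X_u)J_{vu},\,T_vh\rangle .$$

*Step 2: the cancellation.* Let $D_x^{u\succ v}$ be the data obtained by setting $X_u=X_v=x$ and breaking the tie in favour of $u$, with all other scores and all seeds unchanged. The function $E_uE_vh$ does not depend on $X_u$, $X_v$, or any seed of a vote containing $u$ or $v$. Therefore
$$\langle(1-X_u)J_{vu},\,E_uE_vh\rangle=\int_0^1(1-x)\,\big\langle h(D_x^{u\succ v})-h(D_x^{v\succ u}),\,E_uE_vh\big\rangle\,dx .$$
The right-hand side changes sign when $u$ and $v$ are exchanged, so these terms sum to zero. Subtracting them gives
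$$R=\sum_v\sum_{u\ne v}\langle(1-X_u)J_{vu},\,H_{vu}\rangle,\qquad H_{vu}=T_vh-E_uE_vh.\tag{5}$$
By (4), $H_{vu}=E_v(T_vh-E_uh)$, and so $\|H_{vu}\|\le\delta_v+\delta_u$.

*Step 3: bounding the jumps.* Fix $v$ and $\omega_v$, and let $Q$ be the product of the distributions $W_B^v$ with $B\ni v$. For $u\ne v$, let $\Lambda_u$ be the product of the ratios $W_B^u/W_B^v$ over those $B\ni v$ for which $u$ is the best member of $B\setminus\{v\}$. Under $Q$ the $\Lambda_u$ are independent, with mean 1 and second moment at most $e^{\kappa_{uv}}$.

Given $X_v=x$, the votes containing $v$ have density $\prod_{u\neq v:\,X_u<x}\Lambda_u$ with respect to $Q$. Thus
$$J_{vu}=\mathbb E_Q[hM_u],\qquad M_u=(\Lambda_u-1)\prod_{u'\ne v:\,X_{u'}<X_u}\Lambda_{u'} .$$
Listed in order of score, the $M_u$ are martingale differences under $Q$. They are therefore orthogonal and have mean zero. Moreover,
$$\mathbb E_QM_u^2\le w_{uv}:=e^d(e^{\kappa_{uv}}-1).$$
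The weights $w_{uv}$ are deterministic and symmetric, and $\sum_uw_{uv}\le e^d(e^d-1)\le e^{2d}$. If $w_{uv}=0$ then $J_{vu}=0$, and we omit that term. Bessel's inequality gives $\sum_u|J_{vu}|^2/w_{uv}\le\operatorname{Var}_Q(h)$. Averaging over $\omega_v$,
$$\sum_{u\neq v}\|J_{vu}\|^2/w_{uv}\le\sigma_v^2.\tag{6}$$

*Step 4: conclusion.* By (5), (6) and Cauchy–Schwarz,
$$|R|^2\le\Big(\sum_v\sigma_v^2\Big)\sum_v\sum_{u\ne v}w_{uv}(\delta_u+\delta_v)^2\le4e^{2d}\Big(\sum_v\sigma_v^2\Big)\Big(\sum_v\delta_v^2\Big).$$
Hence $|R|\le e^d\sum_v(\delta_v^2+\sigma_v^2)$, as required.

For $s$ as in the statement, we now have $\operatorname{Re}\langle sLf,f\rangle\ge0$ for every $f$. So $\|e^{-rsL}h\|^2$ has a non-positive derivative in $r\in[0,1]$, which proves the second claim. □

### 3.3 Low Degree Suffices

We now combine the three lemmas.

THEOREM 1. *For every $d$ there are $C,c>0$ with the following property. For every design of load at most $d$, every $g$ as in Lemma 2 and every $k\ge1$,*
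$$\|g-\Pi_kg\|\le Ck^{-c}.$$
*In particular, this holds for each $g_{ab}$.*

PROOF. Let $f=g-\Pi_kg$, and consider the polynomial
$$\varphi(t)=\sum_Ut^{|U|}(1-t)^{m-|U|}\langle g_U,f\rangle .$$
The terms with $|U|\le k$ vanish, so $\varphi$ has a zero of order greater than $k$ at the origin. By (2), $\varphi(e^{-s})=\langle P_sg,f\rangle$ for $s\ge0$. Both sides are entire in $s$, so the identity holds for all complex $s$. Put $\gamma=\arctan(\frac12e^{-d})$. By Lemma 3 and $\|g\|\le1$,
$$|\varphi(e^{-s})|\le\|f\|\qquad\text{whenever }|\arg s|\le\gamma.\tag{7}$$

Let $s_0=2\pi e^d$. The segment from $s_0-i\pi$ to $s_0+i\pi$ lies in this sector, so $|\varphi|\le\|f\|$ on the whole circle $|t|=e^{-s_0}$. The maximum principle applied to $\varphi(t)/t^k$ then gives
$$|\varphi(e^{-s})|\le e^{-k}\|f\|\qquad\text{whenever }\operatorname{Re}s\ge s_0+1.\tag{8}$$

We transfer this bound to small $s$. Put $\alpha=\pi/(2\gamma)$ and $s_1=(s_0+1)/\cos\gamma$. On the region $|\arg s|\le\gamma$, $|s|\le s_1$, consider
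$$\Phi(s)=\varphi(e^{-s})\exp\big(k(s/s_1)^\alpha\big).$$
This function is continuous on the region and analytic inside it. On the two straight sides $(s/s_1)^\alpha$ is purely imaginary, so $|\Phi|\le\|f\|$ by (7). On the arc the same bound follows from (8). It therefore holds throughout the region, and for real $0<s\le s_1$ we obtain
$$|\langle P_sg,f\rangle|\le\|f\|\exp\big(-k(s/s_1)^\alpha\big).$$

Finally, $\|f\|^2=\langle g-P_sg,f\rangle+\langle P_sg,f\rangle$. Take $s=s_1k^{-1/(2\alpha)}$ and apply Lemma 2. This gives
$$\|f\|\le2\sqrt{s_1}\,k^{-1/(4\alpha)}+e^{-\sqrt k},$$
which proves the theorem with $c=1/(4\alpha)$. □

## 4. MINIMISING THE ERROR

Theorem 1 shows that a good low-degree estimator exists. Because the design is known, we can also compute it. We use this to construct a voting rule and a sampler, and then show that Theorem 1 needs the load bound.

### 4.1 The Voting Rule

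We need the approximation scheme of Kenyon-Mathieu and Schudy [13]. It takes weights $\hat g_{ab}\ge0$ with $\hat g_{ab}+\hat g_{ba}=1$. For any fixed $\varepsilon>0$, it finds in polynomial time a ranking $\pi$ whose expected cost $\sum_{a\succ_\pi b}\hat g_{ba}$ is at most $1+\varepsilon$ times the minimum.

Our rule has a parameter $k$ and three steps.

1. For each pair $a<b$, evaluate $\Pi_kg_{ab}$ at the observed data.
2. Clip the value to $[0,1]$, call it $\hat g_{ab}$, and set $\hat g_{ba}=1-\hat g_{ab}$.
3. Apply the approximation scheme to these weights.

THEOREM 2. *For all fixed $d$ and $\varepsilon>0$ there is a polynomial-time rule whose error is at most $(1+\varepsilon)\mathrm{OPT}$ on every design of load at most $d$. Its weights also estimate the error of all rankings at once:*
$$\mathbb E\max_\pi\Big|\text{KT-error}(\pi,D)-\sum_{a\succ_\pi b}\hat g_{ba}\Big|\le\varepsilon\,\mathrm{OPT}.$$

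PROOF. We first show that Step 1 takes polynomial time for fixed $k$. The functions of degree at most $k$ are spanned by the indicators of the events $\{D_U=y\}$ with $|U|\le k$. There are at most $(m+1)^kN^{2^k}$ of these.

For two such indicators $\psi,\psi'$, the inner product $\langle\psi,\psi'\rangle$ involves at most $2k$ candidates. Likewise, $\langle g_{ab},\psi\rangle=\mathbb E[\mathbf 1\{a\succ_\tau b\}\psi]$ involves at most $k+2$. Both can be computed exactly by enumerating the orders of these candidates. Gaussian elimination on the normal equations then gives $\Pi_kg_{ab}$.

Now assume $\varepsilon\le1$, and let $\Gamma=\sum_{a<b}|\hat g_{ab}-g_{ab}|$. Clipping cannot increase the distance to $g_{ab}$, so Theorem 1 gives $\mathbb E\Gamma\le Ck^{-c}\binom m2$. By Proposition 1, we can choose $k=k(d,\varepsilon)$ such that $\mathbb E\Gamma\le\varepsilon\,\mathrm{OPT}/6$.

By (1), the cost of every ranking differs from its KT-error by at most $\Gamma$. This proves the second claim. If Step 3 uses accuracy $\varepsilon/2$, the error of the rule is at most
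$$(1+\varepsilon/2)(\mathrm{OPT}+\mathbb E\Gamma)+\mathbb E\Gamma\le(1+\varepsilon)\mathrm{OPT}.\qquad\square$$

On graphs with comparable degrees, a large load makes the Borda rule accurate, as observed in [16]. This gives an additive guarantee with no bound on the load.

COROLLARY 1. *Fix $\varepsilon>0$, $r\ge1$ and $p_0<1$. Consider Example 1 with any $q<1$ and $\frac12<p\le p_0$, on any graph whose degrees are positive and within a factor $r$ of each other. Then a polynomial-time rule has error at most $\mathrm{OPT}+\varepsilon m^2$.*

PROOF. Let $\lambda$ be the minimum degree times $(1-q)(2p-1)^2$. If $\lambda\le\lambda_0$ for a constant $\lambda_0$, the load is bounded and Theorem 2 applies. Otherwise, sort the candidates by
$$\hat X_v=\frac12-\frac{\mathrm{wins}(v)-\mathrm{losses}(v)}{2\deg(v)(1-q)(2p-1)} .$$
Given $X_v$, the outcomes at $v$ are independent, and $\hat X_v$ has mean $X_v$ and variance at most $1/(4\lambda)$. A pair is misordered only if its scores are within $2\eta$, or one of its estimates is off by at least $\eta$. This has probability at most $4\eta+1/(2\lambda_0\eta^2)$. Take $\eta=\varepsilon/8$ and $\lambda_0=1/(\varepsilon\eta^2)$. □

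### 4.2 Sampling the Posterior

Other distance measures require more than pairwise probabilities. Dynamic programming over subsets samples the full posterior in about $2^m$ steps. The polynomial rate in Theorem 1 lets us replace this by a subexponential bound when $N$ is polynomial in $m$.

THEOREM 3. *Fix $d$ and $\ell$. There are $c'>0$ and an algorithm with running time $N^{O(m^{1-c'})}$ with the following property. On every design of load at most $d$ whose sets have size at most $\ell$, it outputs a ranking whose distribution given $D$ has expected total variation distance $O(m^{-c'})$ from the posterior.*

PROOF. *The best candidate.* Let $r_v=m\Pr(v\text{ is best}\mid D)$ and $r_v^x=\Pr(X_v<x\mid D)/x$. These are the densities of the data given $X_v=0$ and given $X_v<x$, respectively, relative to their unconditional distribution.

Let $\mu_z$ be the distribution of $D$ given the other scores and $X_v=z$. Since $(a,b)\mapsto a^2/b$ is convex for $b>0$,
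$$\|r_v-r_v^x\|^2\le\mathbb E\sum(\mu_0-\mu_y)^2/\mu_z .$$
Here the expectation is over the other scores, a uniform $y\in[0,x]$ and an independent uniform $z\in[0,1]$.

If $z<x$, the sum is at most $4e^d$. If $z\ge x$, then $\mu_z$ agrees with $\mu_y$ on every vote where $\mu_0$ and $\mu_y$ differ. Writing $\kappa=\sum_{u\ne v:\,X_u<x}\kappa_{uv}$, the sum is then at most $e^d(e^\kappa-1)\le e^{2d}\kappa$. As $\mathbb E\kappa\le dx$, we get $\|r_v-r_v^x\|=O(\sqrt x)$. Theorem 1 with $x=k^{-2c/3}$ now gives
$$\|r_v-\Pi_kr_v\|\le O(\sqrt x)+Ck^{-c}/x\le\eta,$$
for a rational $\eta=O(k^{-c/3})$ that depends only on $k$ and $d$. We can compute $\Pi_kr_v$ as before, because $\langle r_v,\psi\rangle=\mathbb E[\psi\mid v\text{ is best}]$.

*A proposal distribution.* Choose the best candidate with probability proportional to $\hat r_v=\max(\Pi_kr_v,0)+\eta$. Using $\ln z\le z-1$, the Kullback–Leibler divergence of the posterior choice from this one is at most $\frac1m\sum_v(r_v-\hat r_v)^2/\hat r_v$. Its expectation is at most $4\eta$.

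Remove the chosen candidate and repeat on the design restricted to the others. This defines a distribution $\nu_D$ on rankings. Given the true top candidates, the votes that contain one of them carry no further information, and the remaining order and votes follow the restricted design. By the chain rule, the posterior has expected divergence at most $4\eta m$ from $\nu_D$.

*Resampling.* Draw $M$ rankings from $\nu_D$, and return one of them with probability proportional to $\Pr(D\mid\pi)/\nu_D(\pi)$. Let $w$ be the density of the posterior with respect to $\nu_D$. By Jensen's inequality, each $\pi$ is returned with probability at least $\Pr(\pi\mid D)\,M/(M+w(\pi))$. The expected total variation distance is thus at most
$$\mathbb E\frac{w(\tau)}{M+w(\tau)}\le M^{-1/2}+\Pr\big(w(\tau)>\sqrt M\big)\le M^{-1/2}+\frac{2(4\eta m+1)}{\ln M}.$$
The last step uses Markov's inequality and $\mathbb E\max(\ln w(\tau),0)\le\mathbb E\ln w(\tau)+1$.

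Take $k=\lceil m^{1/(2\ell)}\rceil$, $c'=c/(12\ell)$ and $M=\lceil\exp(m^{1-c'})\rceil$. Then $\eta=O(m^{-2c'})$, and the distance is $O(m^{-c'})$. A set of $k$ candidates contains at most $k^\ell$ votes, so each projection takes time $N^{O(\sqrt m)}$. The stated running time follows. □

### 4.3 One Overloaded Candidate

One might hope to weaken the load bound in Theorem 1, for instance to a bound on the average load. The next result shows that even one exception is too many. The reason is that votes which share a candidate can encode the planted dense subgraph problem.

THEOREM 4. *There are constants $d,c_0>0$ and, for all large $m$, a design on sets of size three with the following properties. The average load is at most $d$, as is the load of every candidate except $m$. For every fixed $k$, all sufficiently large $m$ and all distinct $a,b<m$,*
$$\|g_{ab}-\Pi_kg_{ab}\|\ge c_0 .$$

PROOF. Let $\beta>0$ be a small constant, and put $n=m-1$, $\lambda=\beta^{-3/2}$ and $\theta=\sqrt{\lambda/n}$. For all $u<v\le n$ there is a vote $Y_{uv}\in\{-1,1\}$ on $\{u,v,m\}$. Its mean is $\theta$ if $m$ is the best of the three, and 0 otherwise. Its strength is $\theta^2/(1-\theta^2)$, so we can take $d=4\lambda$.

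Let $Z$ be the set of candidates ranked below $m$, let $z_v$ indicate $v\in Z$, and put $\rho=1-X_m$. Given $\rho$, the $z_v$ are independent with mean $\rho$. Given the scores, $Y_{uv}$ has mean $\theta z_uz_v$. With $\zeta=z_a-z_b$, we have $\mathbb E[\zeta\mid D]=1-2g_{ab}$.

Let $\mathcal E$ be the event $\beta\le\rho\le2\beta$, and let $\|\cdot\|_{\mathcal E}$ be the norm conditional on it. We show that on $\mathcal E$ the posterior estimates $\zeta$ well, while low-degree functions do not.

*The posterior.* Among sets $S\subseteq\{1,\dots,n\}$ of size at most $3\beta n$, let $\hat Z$ maximise $\sum_{\{u,v\}\subseteq S}(Y_{uv}-\theta/2)$, with ties broken at random. Given $Z$, the mean of this sum is smaller for $S$ than for $Z$ by $\theta/2$ times the number of pairs contained in exactly one of the two sets.

There are at most $\beta^{-3\beta n}$ sets $S$. By Hoeffding's inequality, with probability $1-o(1)$ all their sums are within $(3\beta n)^{3/2}\sqrt{2\ln(1/\beta)}$ of their means. Given $\mathcal E$, we also have $\beta n/2+1\le|Z|\le3\beta n$ with probability $1-o(1)$. Then at most $\delta\beta^2n^2$ pairs are contained in exactly one of $Z$ and $\hat Z$, where $\delta=O(\beta^{1/4}\sqrt{\ln(1/\beta)})$.

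The number of these pairs is at least
$$\tfrac12|Z\setminus\hat Z|\,(|Z|-1)+|\hat Z\setminus Z|\,|Z\cap\hat Z| .$$
For small $\beta$, the sets $Z$ and $\hat Z$ therefore differ in at most $8\delta\beta n$ elements. By symmetry, the resulting estimate $\hat\zeta$ satisfies $\|\hat\zeta-\zeta\|_{\mathcal E}^2\le32\delta\beta+o(1)$.

The statistic $\sum Y_{uv}/(\theta\binom n2)$ differs from $\rho^2$ by a quantity that tends to 0 in probability. So, up to probability $o(1)$, $\mathcal E$ agrees with an event determined by $D$. On such an event, no estimator has smaller squared error than the posterior mean. Hence, for large $m$,
$$\|\mathbb E[\zeta\mid D]-\zeta\|_{\mathcal E}^2\le33\delta\beta.\tag{9}$$

*Low-degree functions.* We use a dual certificate in the manner of Sohn and Wein [18]. Condition on $\rho\in[\beta,2\beta]$. For a graph $H$ with vertex set $V(H)\subseteq\{1,\dots,n\}$ and $|H|$ edges, let $Y^H$ be the product of the votes on its edges. Define
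$$\Psi=\sum_H\theta^{|H|}\rho^{|V(H)|}\,Y^H\prod_{v\in V(H)}\frac{1-z_v}{1-\rho}.$$
The sum is over connected graphs that contain $a$ and have at most $k$ vertices, including the single vertex $a$.

If $z$ vanishes on $V(H)$, all votes that meet $V(H)$ are independent uniform signs. So for a graph $H'$ on at most $k$ vertices, the only term that contributes to $\mathbb E[\Psi Y^{H'}]$ is the component of $a$ in $H'$ (the single vertex if $a\notin V(H')$). Its contribution equals $\mathbb E[z_aY^{H'}]$. Thus $\mathbb E[z_a\psi]=\mathbb E[\Psi\psi]$ for every $\psi$ of degree at most $k$.

For the same reason, the terms of $\Psi$ are orthogonal. Graphs with a cycle contribute $O(1/n)$ to $\mathbb E\Psi^2$. By Cayley's formula, at most $(en)^{j-1}$ trees on $j$ vertices contain $a$. Since $\rho^2/(1-\rho)\le8\beta^2$, for small $\beta$ and large $m$ we get
$$\mathbb E\Psi^2\le8\beta^2\sum_{j\ge1}(8e\lambda\beta^2)^{j-1}+o(1)\le25\beta^2 .$$

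The same argument applies to $b$. Averaging over $\rho$ gives $|\mathbb E[\zeta\psi\mid\mathcal E]|\le10\beta\|\psi\|_{\mathcal E}$. As $\|\zeta\|_{\mathcal E}^2\ge\beta$, it follows that
$$\|\zeta-\psi\|_{\mathcal E}^2\ge\beta-100\beta^2.\tag{10}$$

For small $\beta$, (9) and (10) give $\|1-2g_{ab}-\psi\|_{\mathcal E}\ge\sqrt\beta/2$ for every $\psi$ of degree at most $k$. Since $\Pr(\mathcal E)=\beta$, the theorem holds with $c_0=\beta/4$. □

Note that this is a lower bound against functions of constant degree. It does not rule out all polynomial-time rules.

## 5. RELATED WORK

The objective studied here is that of de Weerdt, Gerding and Stein [8], and it is an instance of the decision-theoretic framework of Azari Soufiani, Parkes and Xia [2]. The hardness result in [8] concerns exact evaluation on worst-case votes. In Theorem 2 the design is worst-case subject to the load bound, while the votes are drawn from the model. For noiseless comparisons, the posterior is uniform over the linear extensions of a partial order, and can be sampled efficiently by methods based on convexity [11]. Noise removes that convexity.

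For noisy comparisons, Braverman and Mossel [5] find the most likely ranking efficiently when all pairs are compared and $p$ is constant. Mao, Weed and Rigollet [15] determine the optimal error up to constants under uniform sampling. Their efficient algorithm loses logarithmic factors and needs $\Omega(m\log m)$ comparisons. Fotakis, Kalavasis and Stavropoulos [10] study exact recovery and maximum likelihood for incomplete Mallows ballots.

Three papers are closest to our setting. Pananjady et al. [16] consider a fixed graph and a uniformly random ranking. They bound the error of the Borda rule, and show that the bound is tight up to constants for the worst graph in a class. Kunisky, Spielman and Yu [14] consider the complete graph. For $p-\frac12=\Theta(m^{-1/2})$, they show that Borda beats random guessing and that no rule has error $o(m^2)$. Theorem 2 attains the optimum to any fixed precision at this noise level, on the complete graph and on each of its subgraphs. Cantwell and Moore [6] use continuous scores, as we do, to derive a belief propagation algorithm. They conjecture that their method is asymptotically exact on sparse random graphs.

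Outside ranking, El Alaoui and Montanari [9] show that optimal estimation is tractable on amenable graphs, given a small amount of side information. They also show that local algorithms can be suboptimal on random regular graphs. Low-degree estimation was developed by Schramm and Wein [17] to give evidence of computational hardness. Gaps for planted dense subgraphs are known from [17, 18], and Theorem 4 embeds such a gap in our model.

Our proof draws on several classical ideas. The random-to-top shuffle is a hyperplane walk in the sense of Bidigare, Hanlon and Rockmore [4]. Athanasiadis and Diaconis [1] study its action on the acyclic orientations of a graph, which is the noiseless pairwise case of our chain. The inequality in Lemma 3 is a sector condition, of the kind Varadhan [19] proved for mean-zero exclusion processes. The passage from such a condition to complex time is standard [12]. The use of analytic continuation from an easy regime resembles Barvinok's interpolation method [3]. The resampling step in Theorem 3 follows the principle that importance sampling needs a number of samples exponential in the Kullback–Leibler divergence [7].

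## 6. CONCLUSIONS

We have shown that the minimal rank aggregation error can be approached within any fixed factor $1+\varepsilon$ in polynomial time. This holds for a uniformly random true ranking and for comparison and choice votes with known noise, on every graph or hypergraph of bounded load. The reason is that the posterior probabilities on such designs are close to functions of constant degree, a property that one overloaded candidate can destroy.

The degree given by our proof grows very quickly with the load, so the rule is not practical as it stands. Several theoretical questions also remain. Theorem 4 uses votes on three candidates, and we do not know whether pairwise comparisons need a load bound at all. An exponential rate in Theorem 1 would make the sampler much faster. Finally, our simulation of a move to the top does not extend to Mallows ballots on three or more candidates, and we do not know whether Theorem 2 holds for them.
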